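\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Hord}{H_{\mathrm{ord}}}
\newcommand{\Hsub}{H_{\mathrm{sub}}}

\begin{document}

\title{Entropy Bounds for Online Caching:\\ One Miss per Nat of Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cache must give up pages before it knows the future requests. We ask how much this uncertainty costs, for pages of equal size and any request process that does not react to the cache. We prove that the expected number of misses of the best online strategy exceeds that of Belady's offline optimum by at most the sum of the conditional entropies, in nats, of Belady's decisions given the past. The decisions may be the evicted pages or the keep-or-discard bits. No smaller coefficient works for all cache sizes. For the bits, we determine exactly which triples of offline miss rate, equivocation, and optimal online miss rate can be approached when the cache size and horizon are unrestricted. These bounds come from one inequality for individual sequences and weighted pages, achieved by a randomized strategy that solves one assignment problem per miss. We also bound the long-run ratio of online to offline misses by $\ln(1+MH/\rho)+6$, where $M$ is the cache size, $H$ the entropy per request, and $\rho$ the offline miss rate. The leading constant is optimal for large caches. Finally, we extend the subset-entropy bound for independent requests to Markov sources.
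\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{communication} system often serves many objects with resources that suffice for only a few. A proxy stores some of the pages its users may ask for, and a base station keeps connections open to some of its clients. Moving a resource from one object to another has a cost, so each allocation is a bet on future demand. A designer would like to know how much is lost by betting, and how much of the loss a better forecast would recover. In this paper, we bound this loss sharply in terms of entropy.

For a single allocation, the relation between entropy and error is classical. Fano's inequality and the reverse inequality of Feder and Merhav \cite{FM} settle the selection of one object. Lam, Geng, and Li \cite{LGL} studied the selection of $M$ out of $N$ objects. They proposed using such bounds to forecast the performance of the optimal algorithm, and hence to decide whether more information is worth collecting. Their model describes prefetching, where the cache is refilled for free before each request.

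When every load is paid for, the question is harder. Pandurangan and Upfal \cite{PU} showed that the entropy of the requests does not determine the miss rate. For example, a long deterministic loop has no entropy and misses almost always. Kumar, Levin, Naor, and Panigrahi \cite{KLNP} recently bounded the ratio of online to offline misses, up to a constant factor, by a quantity called subset entropy. Their result assumes independent, identically distributed (i.i.d.) requests, and they ask for an analogue for Markov sources. The classical results for dependent requests \cite{KPR,LPR} compare a strategy with the best \emph{online} strategy, and so do not measure the cost of uncertainty.

We measure the entropy of the \emph{decisions} of an offline schedule, such as Belady's \cite{Belady}. Our main result reads
\[
\text{online misses}\le\text{offline misses}+\sum_t H(\text{decision}_t\mid\text{past}).
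\]
It needs no independence, stationarity, or ergodicity, and it has no term depending on the cache size. Our contributions include:
1) an online strategy that converts the logarithmic loss of any predictor into misses, on every sequence (Theorem~\ref{thm:main});
2) the resulting entropy bound, which gives a variational formula for the optimal online cost (Theorem~\ref{thm:victim});
3) the exact relation, over all cache sizes, between error probability and the equivocation of Belady's keep-or-discard bit (Theorem~\ref{thm:region});
4) a logarithmic bound in terms of the entropy of the requests, with the optimal leading constant (Theorem~\ref{thm:rate}); and
5) a Markov analogue of subset entropy, as requested in \cite{KLNP} (Corollary~\ref{cor:markov}).

The closest earlier work concerns caching with predictions \cite{LV}. In particular, Antoniadis \emph{et al.} \cite{ABE} bound the misses by counting wrong one-bit predictions, with a coefficient that grows with the cache size. Our strategy applies the perturbed-leader method \cite{KV} to a work function and uses the exchange property of \cite{KP}. Random priorities were combined with work functions in \cite{BMN}. The form of Theorem~\ref{thm:main} is suggested by the fractional algorithm of Bansal, Buchbinder, and Naor \cite{BBN}. Their rounding loses a constant factor, which would destroy an additive bound. Our strategy needs no rounding.

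Section~\ref{sec:model} sets up the model, and Section~\ref{sec:loss} presents the strategy. We derive the entropy bounds in Section~\ref{sec:perf}, apply them in Section~\ref{sec:apps}, and conclude in Section~\ref{sec:conc}.

\section{System Model}\label{sec:model}

Requests $x_1,\ldots,x_n$ are made to a finite set $A$ of pages. The cache holds $M$ pages. It starts empty, which we represent by a set $B_0$ of $M$ dummy pages that are never requested. Each page $i$ has a weight $w_i>0$. We write $x^t=(x_1,\ldots,x_t)$ and $B+j-l=(B\cup\{j\})\setminus\{l\}$. Logarithms are natural, $h$ is the binary entropy function, and $0\cdot\infty=0$.

\begin{definition}[Schedule]
A schedule $S$ is a sequence of caches $B_1,\ldots,B_n$ formed as follows. If $x_t\in B_{t-1}$, request $t$ is a \emph{hit}, $B_t=B_{t-1}$, and we put $V_t=\varnothing$. Otherwise it is a \emph{miss}, and $B_t=B_{t-1}+x_t-V_t$ for a \emph{victim} $V_t\in B_{t-1}$. The cost $c(S)$ is the total weight of the victims.
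\end{definition}

With unit weights, the cost is the number of misses. Belady's schedule evicts the page whose next request is furthest away. Ties are broken in a fixed order, with dummies first. This schedule attains the least possible number of misses, denoted $\OPT$ \cite{Belady}. It follows the same rule, up to ties, on every prefix, so it is optimal on every prefix. Hence \emph{whether} it misses at time $t$ is determined by $x^t$, although its victim depends on the future.

\begin{definition}[Source and strategy]
A source is any joint distribution of finite-valued observations $Y_1,\ldots,Y_n$, where the request $X_t$ is a function of $Y_t$. An online strategy chooses $V_t$ from $Y^t$ and private randomness independent of the source. Its cost is denoted $\ALG$. The least expected cost of an online strategy that knows the distribution is $C^*$.
\end{definition}

Thus $Y_t$ consists of the request and any side information that arrives with it.

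\begin{definition}[Error probabilities]
For unit weights, the optimal online error probability is $\pi^*=C^*/n$, and the offline error probability is $\rho=\E[\OPT]/n$.
\end{definition}

The part $\rho$ of $\pi^*$ would remain even if the future were known. The difference $\pi^*-\rho$ is the cost of uncertainty.

\begin{definition}[Discard bit]
Let $D_t=0$ if page $x_t$ is requested again and its next request is a hit in Belady's schedule. Otherwise let $D_t=1$. The \emph{equivocation} of the source is
\[
\eta=\frac1n\sum_{t=1}^n H(D_t\mid Y^t).
\]
\end{definition}

Hits correspond one-to-one to the times with $D_t=0$. Therefore $\sum_tD_t=\OPT$, and concavity of $h$ gives $\eta\le h(\rho)$.

\section{From Forecasts to Evictions}\label{sec:loss}

In this section the requests are an arbitrary fixed sequence. We first introduce forecasts and then construct the strategy.\footnote{All proofs are in the appendix.}

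\subsection{Preliminaries}

A \emph{stay} of a page is an interval $I=[b,e)$ from one of its requests to the next, with $e=n+1$ if there is no next request. Each dummy has the single stay $[0,n+1)$. A stay is \emph{open} at the times it contains and \emph{closed} afterwards, whether or not the page is cached.

A \emph{forecast} supplies numbers $q_t(i)\in[0,1]$ for $t=0,\ldots,n$. For $t\ge1$, they are revealed together with $x_t$. A large value suggests that page $i$ should be evicted, but no accuracy is assumed. If $I=[b,e)$ is a stay of $i$ and $t\in I$, let
\[
Q_t(i)=\max_{b\le u\le t}q_u(i),\qquad \lambda_t(i)=w_i\ln\frac1{Q_t(i)}.
\]
We call $\lambda_t(i)\in[0,\infty]$ the \emph{price} of evicting $i$ at time $t$. It does not increase during a stay. We also write $Q_I=Q_{e-1}(i)$ and $w_I=w_i$.

Let $W_t(B)$ be the least total price of the evictions in a schedule for $x^t$ that ends with cache $B$. It is $\infty$ if there is no such schedule. Like the work function in \cite{KP}, it has an exchange property.

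\begin{lemma}\label{lem:exchange}
Let $F(B)=W_t(B)+\sum_{i\in B}\xi_i$, where the $\xi_i$ are real numbers. Let $B$ minimize $F$, and let $j\notin B$. If some set containing $j$ has a finite value, then the minimum of $F$ over the sets containing $j$ is attained at $B+j-l$ for some $l\in B$. Moreover, minimizing $F$ is an assignment problem with $M+t$ nodes on each side.
\end{lemma}

\subsection{The Strategy}

\begin{definition}[Perturbed-leader strategy]
At the start of each stay of a page $i$, draw a new independent exponential variable $Z_i$ of mean one. At time $t$, give the page the penalty
\begin{equation}\label{eq:penalty}
\xi_i=\min\{w_iZ_i,\ \lambda_t(i)\}.
\end{equation}
A \emph{leader} is a set $B$ minimizing $W_t(B)+\sum_{i\in B}\xi_i$. On a miss, compute a leader and evict any cached page outside it.
\end{definition}

Such a page exists, because the leader contains $x_t$ and the cache does not. If $W_t$ is infinite everywhere, the victim is arbitrary.

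\begin{theorem}\label{thm:main}
Fix any cache size, weights, requests, and forecast. For every schedule with victims $V_t$, the perturbed-leader strategy satisfies
\begin{equation}\label{eq:main}
\E[\ALG]\le\sum_Iw_IQ_I+\sum_{t:V_t\ne\varnothing}w_{V_t}\ln\frac1{Q_t(V_t)},
\end{equation}
where the first sum is over all stays.
\end{theorem}

Two facts drive the proof. The exchange property prevents the strategy from regaining confidence in a page that it has evicted. The exponential distribution makes the probability that it is still confident at the end of a stay exactly proportional to an expected change in the leader's value.

Two kinds of forecast are especially useful.

\begin{corollary}\label{cor:loss}
Assume unit weights and fix the requests.

(a) If a predictor supplies probability distributions $q_t$ on the pages and $\varnothing$, then for every schedule $S$,
\begin{equation}\label{eq:lossa}
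\E[\ALG]\le c(S)+\sum_{t=1}^n\ln\frac1{q_t(V_t)}.
\end{equation}

(b) If a predictor supplies one number $p_t\in[0,1]$ with each request, then the strategy can be run so that
\begin{align}
\E[\ALG]&\le\sum_{t=1}^n\Big(p_t+D_t\ln\frac1{p_t}\Big)\label{eq:lossb}\\
&\le\OPT+\sum_{t=1}^n\ln\frac1{p_t^{D_t}(1-p_t)^{1-D_t}}.\label{eq:lossc}
\end{align}
\end{corollary}

\section{Performance Analysis}\label{sec:perf}

We now take the requests from a source and consider three measures of its uncertainty. Weights are one except in \eqref{eq:weighted}.

\subsection{Entropy of the Victims}

A \emph{random schedule} is any schedule for $X^n$ that is jointly distributed with $Y^n$. It may depend on the entire future.

\begin{theorem}\label{thm:victim}
For every source and cache size,
\begin{equation}\label{eq:variational}
n\pi^*=\min_S\Big\{\E[c(S)]+\sum_{t=1}^nH(V_t\mid Y^t)\Big\},
\end{equation}
where $S$ ranges over random schedules. In particular, Belady's victims satisfy
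\begin{equation}\label{eq:belady}
\pi^*\le\rho+\frac1n\sum_{t=1}^nH(V_t\mid Y^t).
\end{equation}
The entropy term in \eqref{eq:belady} cannot be multiplied by a constant smaller than one that is independent of $M$. For general weights, with $p_t(i)=\Pr\{V_t=i\mid Y^t\}$,
\begin{equation}\label{eq:weighted}
C^*=\min_S\ \E\sum_{t,i}w_i\,p_t(i)\ln\frac{e}{p_t(i)}.
\end{equation}
\end{theorem}

That the minima are at most $C^*$ is immediate, since a deterministic online schedule has no conditional entropy. The content is the other inequality: no schedule saves more than one miss for each nat by which its decisions are unpredictable.

\subsection{Entropy of the Discard Bits}

When many pages are equally good victims, naming one of them takes more entropy than the task requires. The discard bit avoids this, and its entropy is at most $\ln2$ for every cache size.

For $0<\rho<1$ and $0\le\eta\le h(\rho)$, let $a\in[0,\rho]$ be the unique solution of
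\begin{equation}\label{eq:a}
\frac{h(a)}{1-a}=\frac{\eta}{1-\rho},
\end{equation}
and define
\begin{equation}\label{eq:Pi}
\Pi(\rho,\eta)=\rho+(1-\rho)\,\frac{a\ln(1/a)}{1-a}.
\end{equation}

\begin{theorem}\label{thm:region}
For every cache size and every source with $\rho<1$,
\begin{equation}\label{eq:region}
\rho\le\pi^*\le\Pi(\rho,\eta)\le\rho+\eta.
\end{equation}
Conversely, let $0<\rho_0<1$, $0\le\eta_0\le h(\rho_0)$, and $\rho_0\le\pi_0\le\Pi(\rho_0,\eta_0)$. Then there is a sequence of cache sizes and of sources without side information along which $(\rho,\eta,\pi^*)\to(\rho_0,\eta_0,\pi_0)$.
\end{theorem}

This is the counterpart for online caching of the entropy--error region in \cite{FM}. At maximal equivocation we have $a=\rho$, so every source satisfies $\pi^*\le\rho\ln(e/\rho)$. The order of this special case follows from the known analysis of marking algorithms \cite{Fiat,Young}. At the other extreme, $(\Pi-\rho)/\eta\to1$ as $\eta\to0$, so the coefficient of $\eta$ in \eqref{eq:region} is also best possible.

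\subsection{Entropy of the Requests}

We return to the measure studied in \cite{PU,LGL}. Let $H=H(X^n)/n$ and
\[
\kappa=MH/\rho.
\]
This is the entropy produced by the source per $M$ offline misses.

\begin{theorem}\label{thm:rate}
For every source and cache size,
\begin{equation}\label{eq:rate}
\pi^*\le\rho\,\big(\ln\min\{M,1+\kappa\}+6\big)+\frac{2M}{n}.
\end{equation}
Conversely, for every sufficiently large $\kappa_0$ there is a cache size for which arbitrarily long sources satisfy $\kappa\le\kappa_0$ and
\[
\pi^*\ge\rho\,\big(\ln\kappa_0-O(\ln\ln\kappa_0)\big).
\]
\end{theorem}

Thus the entropy of the requests does control the cost of uncertainty, once it is measured against the offline misses. However, it must be of order $\rho/M$ to guarantee a bounded ratio by itself.

\section{Applications}\label{sec:apps}

\subsection{Cache System with Markov Requests}

Let $Y_t$ be a finite irreducible Markov chain, and suppose that every page of $A$ is requested in some state. Given a state $y$, a set $U\subseteq A$, and $j\le|U|$, let $\sigma(y,U,j)$ be the $j$th distinct page of $U$ to be requested after a visit to $y$. Define the \emph{order entropy}
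\[
\Hord=\max_{y,\ |U|\le M,\ j}H\big(\sigma(y,U,j)\big)\le\ln M.
\]
For i.i.d.\ requests, restricting the maximum to $j=1$ gives exactly the subset entropy $\Hsub$ of \cite{KLNP}, in nats.

\begin{corollary}\label{cor:markov}
Every such source satisfies $\pi^*\le2(1+\Hord)\rho$. For i.i.d.\ requests, $\Hsub\le\Hord\le3\Hsub+O(1)$.
\end{corollary}

This extends the known-distribution bound of \cite{KLNP} to Markov sources.

\subsection{Cache System with a Learned Predictor}

Learned replacement policies are trained to imitate Belady's discard bits \cite{JL} or victims \cite{Liu}. The sums in \eqref{eq:lossa} and \eqref{eq:lossc} are the cross-entropy losses for these two tasks. When such a predictor drives the perturbed-leader strategy, its loss bounds the expected excess misses on the same trace. The predictor need not be calibrated, provided its inputs do not depend on the strategy's random choices.

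Theorem~\ref{thm:region} then indicates whether more information is worth collecting. Suppose that $\rho=0.1$. With no further knowledge, the optimal online error probability can be as large as $0.33$. Side information that lowers the equivocation to $0.05$ nats guarantees $\pi^*\le0.142$, whatever the cache size.

\subsection{Cache System with Multiple-Page Requests}

Suppose that each user asks for a group of $k$ pages, as in \cite{LGL}. Let each group be one of $R$ fixed lists, which may overlap, and let the users be dependent in any way. Then $H\le(\ln R)/k$. By Theorem~\ref{thm:rate}, the long-run ratio of online to offline misses is at most $\ln(1+M\ln R/(k\rho))+6$. This bound depends on the cache size only through $M/k$ and $\rho$.

\section{Conclusion}\label{sec:conc}

We have shown that uncertainty about the decisions of an offline schedule costs at most one miss per nat, for every source that does not react to the cache. A single randomized strategy achieves this bound and accepts imperfect forecasts. It also yields the exact region of error probability and equivocation, a logarithmic bound in the entropy of the requests, and a Markov form of subset entropy. Three questions remain open here: the exact region for a fixed cache size, the second-order term in Theorem~\ref{thm:rate}, and pages of unequal size, for which the proof of Lemma~\ref{lem:exchange} does not apply.

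\appendix[Proofs of Lemmas and Theorems]

\subsection{Proof of Lemma~\ref{lem:exchange}}

Form a bipartite graph on the requests $1,\ldots,t$ and the $M+t$ stays that have started by time $t$. Join request $u$ to a stay $[b,e)$ of page $i$ when $b<u\le e$. The edge has price $0$ if $u=e$ and price $\lambda_u(i)$ otherwise.

A schedule gives a matching by joining each request to the stay whose cache slot it takes over. This matching covers every request and every closed stay.

Conversely, take any matching that covers these nodes. Exactly $M$ stays have started by time $u$ and are not matched to a request at or before $u$. They are open at time $u$, so they belong to distinct pages, which we take as $B_u$. If $x_u\in B_{u-1}$, its stay ends at $u$ and must be matched to $u$, which gives a hit. Otherwise $u$ is matched to the stay of a victim in $B_{u-1}$. Thus these matchings are exactly the schedules, with the same prices, and the unmatched stays form the final cache. Add $M$ nodes on the request side, each joined to the open stay of every page $i$ at price $\xi_i$. Minimizing $F$ is then an assignment problem.

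Now let $B'$ minimize $F$ among the sets containing $j$. Take optimal matchings $S$ and $S'$ for $B$ and $B'$ in the graph without the added nodes. The open stay of $j$ is covered by $S$ but not by $S'$, so it starts an alternating path in their symmetric difference. Both matchings cover all requests and closed stays. The path therefore ends at the open stay of some $l\in B\setminus B'$. Exchanging edges along it gives
\[
F(B+j-l)+F(B'+l-j)\le F(B)+F(B').
\]
Since $F(B'+l-j)\ge F(B)$, we get $F(B+j-l)\le F(B')$.

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume that the right side of \eqref{eq:main} is finite. Then every $W_t$ is finite somewhere. Let $F(B)=W(B)+\sum_{i\in B}\xi_i$ be the current objective and $\Phi$ its minimum. Pages without an open stay have penalty zero.

Start with $W=W_0$ and all penalties zero, so that $\Phi=0$, and then open the stays of the dummies. Divide each time $t\ge1$ into four operations.
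\begin{enumerate}
\item \emph{Close} the previous stay of $x_t$, if any, by setting $\xi_{x_t}=0$.
\item \emph{Lower} the other penalties, one at a time, to their values \eqref{eq:penalty} for time $t$.
\item \emph{Serve} the request by replacing $W_{t-1}$ with $W_t$.
\item \emph{Open} the new stay of $x_t$ by giving it the penalty \eqref{eq:penalty}.
\end{enumerate}
After time $n$, close the remaining stays in a fixed order. At the end, $\Phi=\min_BW_n(B)$.

Consider the third operation. Let $F$ be the objective just before it, so that $\xi_{x_t}=0$. A previous cache $B'\ni x_t$ remains $B'$, with value $F(B')$. A previous cache $B'\not\ni x_t$ becomes $B'+x_t-j$ for some $j\in B'$, with value
\begin{equation}\label{eq:serve}
F(B')+\lambda_t(j)-\xi_j\ge F(B').
\end{equation}
Hence serving does not decrease $\Phi$.

Call an open stay of page $i$ \emph{expired} if $w_iZ_i$ is at least its current price. Call it \emph{safe} if it is not expired and $i$ belongs to every leader.

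\emph{Step 1: A stay that is not safe cannot become safe.} Expiry is permanent, because the price does not increase. A lowering changes the penalty of a stay only if the stay is then expired. So suppose that a leader $B$ omits page $i$. It suffices to show that some leader still omits $i$ after each operation on another page, and after serving a request $x_t\ne i$.

Opening a stay adds the same amount to all finite values of $F$, so the leaders do not change.

Suppose that the penalty of $j\ne i$ decreases, by a lowering or a closing. If $j\in B$, then $B$ remains a leader. Otherwise, by Lemma~\ref{lem:exchange}, either $B$ or some $B+j-l$ is a new leader. All these sets omit $i$.

Finally, consider serving $x_t$. If $x_t\in B$, then $B$ keeps its value and remains a leader. Let $x_t\notin B$. If the new minimum is reached through a hit, Lemma~\ref{lem:exchange} lets us take $B'=B+x_t-l$. If it is reached by evicting $j$, then $B'$ minimizes $F$ among the sets that contain $j$ and omit $x_t$. We may take $B'=B$ when $j\in B$, and by Lemma~\ref{lem:exchange} we may take $B'=B+j-l$ when $j\notin B$. In every case the new leader is contained in $B\cup\{x_t\}$, so it omits $i$.

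The strategy evicts only pages that some leader omits, and it evicts a page at most once per stay. Let $s_I$ be the probability that $I$ is safe just before it is closed. Step 1 gives
\begin{equation}\label{eq:unsafe}
\E[\ALG]\le\sum_Iw_I(1-s_I).
\end{equation}

\emph{Step 2: Closing $I$ decreases $\E[\Phi]$ by exactly $w_Is_I$.} Let $i$ be the page of $I$ and $\lambda=w_i\ln(1/Q_I)$ its last price. With $\xi_i$ set to zero, let $F_{\rm in}$ and $F_{\rm out}$ be the minima of $F$ over the sets that contain and omit $i$, respectively. Put $\theta=\max\{F_{\rm out}-F_{\rm in},0\}\in[0,\infty]$. The function $W$ is deterministic and the other penalties do not involve $Z_i$. Hence $\theta$ is independent of $Z_i$.

Closing the stay decreases $\Phi$ by
\[
\min\{F_{\rm in}+\xi_i,F_{\rm out}\}-\min\{F_{\rm in},F_{\rm out}\}=\min\{w_iZ_i,\lambda,\theta\}.
\]
The stay is safe exactly when $w_iZ_i<\min\{\lambda,\theta\}$. The claim follows by conditioning on $\theta$ and using
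\begin{equation}\label{eq:exp}
\E\min\{Z_i,z\}=1-e^{-z}=\Pr\{Z_i<z\},\quad z\in[0,\infty].
\end{equation}

\emph{Step 3: Summing the changes.} Opening a stay raises $\Phi$ by its initial penalty. Each lowering decreases $\Phi$ by at most the decrease in the penalty. The opening and the lowerings of $I$ together thus contribute at least its last penalty. By \eqref{eq:exp}, that penalty has mean $w_I(1-Q_I)$. With \eqref{eq:serve} and Step 2, we obtain
\[
\min_BW_n(B)\ge\sum_Iw_I(1-Q_I)-\sum_Iw_Is_I.
\]
The left side is at most the second sum in \eqref{eq:main}. Combining this with \eqref{eq:unsafe} proves the theorem.

\subsection{Proof of Corollary~\ref{cor:loss}}

(a) Use $q_t$ as the forecast, with $q_0=0$. Then $Q_t(i)\ge q_t(i)$ and $\sum_IQ_I\le\sum_t(1-q_t(\varnothing))$. In \eqref{eq:main}, bound $1-q_t(\varnothing)$ by $1$ when $S$ misses and by $\ln(1/q_t(\varnothing))$ when it hits.

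(b) Put $q_0=1$ on the dummies and $q_t(x_t)=p_t$, and let all other forecasts be zero. For the analysis, append $M$ requests to new pages. This adds exactly $M$ misses to $\ALG$. Compare with the schedule that follows Belady up to time $n$ and then evicts the $M$ pages it holds. Apart from the dummies, whose price is zero, it evicts exactly the stays that start at times with $D_t=1$. Theorem~\ref{thm:main} gives
\[
\E[\ALG]+M\le M+\sum_tp_t+\sum_tD_t\ln\frac1{p_t},
\]
which is \eqref{eq:lossb}. To get \eqref{eq:lossc}, use $p_t\le1$ when $D_t=1$ and $p_t\le-\ln(1-p_t)$ when $D_t=0$.

\subsection{Proof of Theorem~\ref{thm:victim}}

Given a random schedule, let $q_t$ be the conditional distribution of $V_t$ given $Y^t$. Taking expectations in \eqref{eq:lossa} shows that $n\pi^*$ is at most the expression in \eqref{eq:variational}. For general weights, use $\sum_Iw_IQ_I\le\sum_{t,i}w_iq_t(i)$ and $Q_t\ge q_t$ in \eqref{eq:main}, and take expectations. All alphabets are finite, so some deterministic online strategy is optimal. Its schedule gives equality in both formulas.

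For the coefficient, let $M\ge2$. First request $M$ new pages, which form the working set, and then repeat the following phase. Request a new page. Then, for $r=M,M-1,\ldots,2$, request a uniformly chosen one of the $r$ working pages not yet requested in the phase, followed by all pages already requested in the phase. The one remaining page leaves the working set forever, and the new page joins it.

Belady misses once per phase, and its victim is uniform on $M$ pages given the past. Before each step, an online cache lacks one of the $M+1$ pages involved. That page is requested during the step with probability at least $1/r$. The excess per phase is therefore at least $\sum_{r=2}^M1/r$, while the entropy per phase is $\ln M$. Their ratio tends to one.

\subsection{Proof of Theorem~\ref{thm:region}}

\emph{Upper bound.} Apply \eqref{eq:lossb} with $p_t=\Pr\{D_t=1\mid Y^t\}$. Let $P$ be the value of $p_t$ at a uniformly random time. Then
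\begin{equation}\label{eq:posterior}
\pi^*\le\rho+\E\Big[P\ln\frac1P\Big],\quad \E[P]=\rho,\quad\E[h(P)]=\eta.
\end{equation}
On $[0,1)$, define $\phi(p)=p\ln(1/p)/(1-p)$ and $\chi(p)=h(p)/(1-p)$. Differentiation gives
\[
\chi'(p)=\frac{\ln(1/p)}{(1-p)^2}>0,\qquad\frac{\phi'(p)}{\chi'(p)}=1-\int_0^1p^u\,du.
\]
The last expression decreases in $p$, so $\phi\circ\chi^{-1}$ is concave. Reweight the distribution of $P$ by the density $(1-P)/(1-\rho)$. The mean of $\chi(P)$ becomes $\eta/(1-\rho)=\chi(a)$, and the mean of $\phi(P)$ becomes $\E[P\ln(1/P)]/(1-\rho)$. By Jensen's inequality, the latter is at most $\phi(a)$. This proves $\pi^*\le\Pi$, and $\phi\le\chi$ gives $\Pi\le\rho+\eta$. The inequality $\rho\le\pi^*$ is Belady's optimality.

\emph{The cohort source.} Fix integers $r\ge2$ and $L\ge1$. Put
\[
m_j=r^{L-j}(r-1)^j,\qquad m=m_0,\qquad k=m_L,
\]
and let $\alpha=k/m=(1-1/r)^L$. There are $T$ rounds of $m$ requests each. The pages requested in a round form a cohort and become \emph{pending}.

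At the start of a round, split the pending pages of each of the previous $L$ cohorts into $r$ equal parts by a fixed rule. Draw one independent uniform digit in $\{1,\ldots,r\}$, and request the part with that number from each of these cohorts. These pages leave their old cohorts. Then fill the round with new pages.

A cohort has $m_j$ pending pages after $j$ further rounds. The $k$ pages left after $L$ rounds are never requested again. Every round has at least $k$ new pages, and each round after the first $L$ has exactly $k$. Set
\begin{equation}\label{eq:M}
M=1+\sum_{j=0}^{L-1}(m_j-k).
\end{equation}

Call a page \emph{live} if it has been requested and will be requested again. At most $M-1$ pages are live at the end of a round. Their number does not increase during the returning requests of a round, and it does not decrease during the new ones. So it never exceeds $M-1$. Hence Belady never evicts a live page, and $D_t=1$ exactly when $X_t$ is not requested again. Outside the last $L$ rounds, this event has conditional probability $\alpha$ given $X^t$. As $T\to\infty$, therefore, $\rho\to\alpha$ and $\eta\to h(\alpha)$.

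At the start of each round after the first $L$, the previous $L$ cohorts have $M-1+kL$ pending pages. An online cache lacks at least $kL-1$ of them, and each is requested in the round with probability $1/r$. Counting also the new pages, the expected number of misses in the round is at least
\begin{equation}\label{eq:round}
k+\frac{kL-1}{r}.
\end{equation}
Fix $a\in(0,1)$. Let $r\to\infty$ with $L/r\to\ln(1/a)$ and $T/L\to\infty$. Then $\alpha\to a$, and \eqref{eq:round} and \eqref{eq:posterior} give $\pi^*\to a\ln(e/a)$.

\emph{Filling the region.} By continuity we may assume $\eta_0>0$. Define $a$ from $(\rho_0,\eta_0)$ by \eqref{eq:a}, put $f=(1-\rho_0)/(1-a)$, and fix $\beta\in[0,1]$. Use the cache size \eqref{eq:M} and concatenate three segments on disjoint sets of pages.
\begin{enumerate}
\item A fraction $\beta f$ of the requests comes from the cohort source above.
\item A fraction $(1-\beta)f$ comes from a cohort source whose parameters $r',L'$ grow so slowly that $(L'+1)m'\le M$, while still $\alpha'\to a$. On this segment, evicting the least recently used page misses only on new pages.
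\item The remaining requests go to new pages, each requested once.
\end{enumerate}
In the limit, $\rho\to fa+1-f=\rho_0$, $\eta\to fh(a)=\eta_0$, and $\pi^*\to\rho_0+\beta fa\ln(1/a)$. As $\beta$ varies, the last value covers $[\rho_0,\Pi(\rho_0,\eta_0)]$.

\subsection{Proof of Theorem~\ref{thm:rate}}

Let $\ell=\lceil M/(1+\kappa)\rceil$, so that $1\le\ell\le M$. We first use $\ell-1$ extra slots, and then replace them by knowledge of the source. Belady's schedule always refers to cache size $M$.

\emph{Step 1: A larger cache.} We claim that an online strategy with cache size $M+\ell-1$ has, on every sequence, at most
\begin{equation}\label{eq:large}
\big(\ln(M/\ell)+4\big)\OPT+2M
\end{equation}
expected misses. A bound of this order is due to Young \cite{Young}, but we need the leading constant one.

Give all dummies the forecast $1$ at time $0$. Call every $\ell$th miss of Belady a \emph{checkpoint}. Checkpoints can be recognized online. At each checkpoint, give the $d$th most recently requested page the forecast $\ell M/(M+d)^2$. These numbers sum to at most $\ell$. All other forecasts are zero, so $\sum_IQ_I\le\OPT+2M$.

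A stay evicted by Belady is \emph{released} at the first checkpoint at or after its eviction, if it is still open then. Dummies are released from the start. Consider a schedule for the larger cache that evicts only released stays. It exists, because an unreleased page other than $x_t$ is one of the other $M-1$ pages in Belady's cache or one of at most $\ell-1$ victims since the last checkpoint.

Let a released non-dummy stay $I$ start at time $b$ and be evicted by Belady at time $u$. Let $n_I$ count Belady's misses in $(b,u]$. Each miss is counted by at most $M$ stays, so $\sum_In_I\le M\cdot\OPT$. Every page requested between $b$ and the release either was in Belady's cache at time $b$ or caused a miss in that period. The rank $d$ at the release is thus at most $M+n_I+\ell\le2M+n_I$. From then on, the price of $I$ is at most
\[
\ln\frac{(3M+n_I)^2}{\ell M}\le\ln\frac M\ell+2\ln3+\frac{2n_I}{3M}.
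\]
These prices sum to at most $(\ln(M/\ell)+3)\OPT$. Theorem~\ref{thm:main} gives \eqref{eq:large}.

\emph{Step 2: Removing the extra slots.} We use posterior sampling \cite{Thompson}. Draw a guess of the entire request sequence from its distribution. Whenever the guess disagrees with the current request $X_t$, redraw it conditionally on $X^t$. By induction, given $X^n$, the guess after time $t$ has distribution $\Pr\{\cdot\mid X^t\}$. The probability of a redraw at time $t$ is therefore $\E[1-\Pr\{X_t\mid X^{t-1}\}]$, which is at most $H(X_t\mid X^{t-1})$. So at most $nH$ redraws are expected.

Let $K$ be the simulated cache of Step 1, and let $G$ be Belady's current cache on the guessed sequence. We maintain a virtual cache $B$ with
\begin{equation}\label{eq:invariant}
K\cap G\subseteq B\subseteq K,\qquad|B|=M.
\end{equation}
Initially $B=G=B_0$. At a redraw, first replace $G$ by Belady's cache at time $t-1$ on the new guess. Restoring \eqref{eq:invariant} takes at most $|K\setminus B|=\ell-1$ loads.

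Next, serve $X_t$, changing $K,G$ into $K',G'$. We have $X_t\in K'\cap G'\subseteq B\cup\{X_t\}$. If $X_t\in B$, then $K'=K$ and we keep $B$. Otherwise $(B\cup\{X_t\})\cap K'$ has at least $M$ pages, and we choose $M$ of them that include $K'\cap G'$. This takes one load. It happens only if $K$ or $G$ misses. Since the guess agrees with $X^t$, the cache $G$ misses exactly when Belady misses on the true sequence.

The real strategy, on a miss, evicts a page outside the virtual cache. Each real miss reduces by one the number of virtual pages absent from the real cache, and each virtual load increases that number by at most one. Hence there are no more real misses than virtual loads, and
\[
n\pi^*\le\big(\ln(M/\ell)+5\big)n\rho+2M+(\ell-1)nH.
\]
Since $(\ell-1)H\le\rho$ and $M/\ell\le\min\{M,1+\kappa\}$, this proves \eqref{eq:rate}.

\emph{Step 3: The converse.} The cohort source has $H(X^n)\le T\ln r$, $\OPT\ge kT$, and $M\le rm$. Thus
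\[
\kappa\le\frac{r\ln r}{\alpha}\le e^{L/(r-1)}\,r\ln r.
\]
Also $\OPT\le kT+Lm$, so \eqref{eq:round} gives $\pi^*/\rho\ge L/r$ for all large $T$. Take $r=\lceil\ln\kappa_0\rceil$ and $L=\lfloor(r-1)\ln(\kappa_0/(r\ln r))\rfloor$. Then $\kappa\le\kappa_0$ and $L/r\ge\ln\kappa_0-\ln(r\ln r)-2$.

\subsection{Proof of Corollary~\ref{cor:markov}}

As in \cite{Fiat}, divide the requests greedily into maximal phases with at most $M$ distinct pages. A page of a phase is \emph{new} if it was not requested in the previous phase. If a phase has $g$ new pages, Belady misses at least $g$ times in that phase and its predecessor. The total number of new pages is therefore at most $2\,\OPT$.

Continue the chain beyond time $n$, and define a random schedule as follows. In the first phase it evicts the dummies in a fixed order. In a later phase, order the $M$ pages of the previous phase by their next requests, and let the $j$th new page replace the $j$th last of them. If there are $g$ new pages, the last $g$ pages in this order are not requested in the phase. So the schedule misses only on first requests to new pages, and it ends each complete phase holding the pages of that phase.

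These miss times are determined by the past. At the $j$th of them, the victim is the $j$th last page to be requested from the set $U$ of previous-phase pages that have not yet appeared in the phase. Both $U$ and $j$ are determined by the past. By the Markov property, the victim has conditional entropy at most $\Hord$. Theorem~\ref{thm:victim} now gives $\pi^*\le2(1+\Hord)\rho$.

For i.i.d.\ requests, fix $U$ and $j$, write $\sigma=\sigma(y,U,j)$, and number the pages of $U$ by decreasing probability $p_i$. Let $\nu$ be the largest number of pages of $U$ whose probabilities are within a factor two of one another. Conditioned on these pages, each has probability at most $2/\nu$, so $\ln(\nu/2)\le\Hsub$. Also $p_{i+\nu}<p_i/2$. For $i<i'$, page $i'$ therefore precedes page $i$ with probability at most $p_{i'}/p_i\le2^{1-(i'-i)/\nu}$.

Let $d\ge1$. If $\sigma\ge j+d$, some page $i'\ge j+d$ precedes some page $i\le j$. If $\sigma\le j-d$, some page $i'\ge j$ precedes some page $i\le j-d$. A union bound gives $\Pr\{|\sigma-j|\ge d\}=O(\nu^22^{-d/\nu})$, and hence $\E|\sigma-j|=O(\nu^3)$. Comparison with a two-sided geometric distribution yields
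\[
H(\sigma)\le\ln(1+\E|\sigma-j|)+O(1)\le3\Hsub+O(1).
\]
The inequality $\Hsub\le\Hord$ is the case $j=1$.

\end{document}
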